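# INDEPENDENT SUBSAMPLES OF PROPORTIONAL SIZE AND REGRESSION-TYPE ESTIMATES UNDER WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every stationary φ-mixing sequence is shown to have a random subsequence which is exactly i.i.d., has the same marginal distribution and, with probability tending to one, takes up a fixed proportion of the first $n$ observations. Neither a mixing rate nor a joint density is assumed. For β-mixing sequences, again without a rate, the distributions which can be extracted in this way are characterized by a condition on hitting times. The characterization fails under α-mixing. As a consequence, a β-mixing design is as good as an independent design of proportional size, in all regression-type problems, exactly when the hitting condition holds. It is also proved that the minimum distance estimate keeps its nonparametric rate when design and responses are jointly φ-mixing, however slowly.

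*Key words and phrases:* Absolute regularity, coupling, filling scheme, minimum distance estimation, nonparametric regression, φ-mixing, stochastic domination.

## 1. Introduction

Let $(X_t,Y_t)$, $t\ge1$, be a strictly stationary sequence in which the response $Y_t$, given $X_t=x$, has a density $f(\cdot\mid x,\theta(x))$. The family $f$ is known and the function $\theta$ is to be estimated. Yatracos (1989, 1992) treated this regression-type problem under independence by the minimum distance method. Roussas and Yatracos (1996) obtained the same rate of convergence for φ-mixing observations with summable coefficients, and raised the question of weaker modes of mixing. Many other procedures have been shown, one at a time, to keep their rates under weak dependence. It is natural to ask whether this reflects a property of the sample itself. Do $n$ weakly dependent observations contain $cn$ independent ones?

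The usual reduction to independence does not give this. It retains $k$ equally spaced observations and couples them with independent ones, with an error of order $k\beta(n/k)$; see Berbee (1979) and Yu (1994). This allows $k$ of order $n/\log n$ under geometric mixing, and $k=o(n^{a/(1+a)})$ when $\beta(n)=n^{-a}$. In the absence of a rate, $k$ may have to grow arbitrarily slowly.

We show that the answer is affirmative for every φ-mixing sequence. More generally, let $\{X_t\}$ be β-mixing and let $\mu$ be a probability measure. Then $\{X_t\}$ has an i.i.d. subsequence of law $\mu$ and of proportional size if and only if every set $A$ is visited within $1/\mu(A)$ steps with probability bounded away from zero. Thus the clustering of rare events is the only obstruction, and the mixing rate plays no role. Every property of i.i.d. samples which survives the addition of points passes to the dependent sample. In particular, this holds for bounds on the conditional minimax risk in any regression-type problem whose responses are independent given the design.

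The closest earlier results require Markov structure or densities. The splitting of Nummelin (1978) extracts from a positive Harris chain an i.i.d. subsequence of positive density, but its law is a minorizing measure and not the marginal. For finite reversible chains, the stationary law can be reached by a stopping time whose mean is of the order of the mixing time (Aldous (1982)); this fails without reversibility (Lovász and Winkler (1998)). In density estimation, Neumann (1998) coupled a weakly dependent sample with an independent one so that the two sets of points nearly coincide. The soft local times of Popov and Teixeira (2015) compare such sets through one-step conditional densities. With them, de Bernardini, Gallesco and Popov (2018) obtained total variation bounds for chains with Hölder transition densities near one. In the present setting all the conditional laws may have singular parts.

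The proof uses the filling scheme of Chacon and Ornstein (1960) and Rost (1971). Its usual form, which produces a stopping time with a prescribed stopped law, cannot give the theorem (Remark 3.2). We fill only a small fraction of the target law. When the attempt fails, which is known only after the whole future has been inspected, we go back and begin again one step later. The main work is to show that the information so gathered about the future does not accumulate.

When the responses are also dependent, the minimum distance estimate relies on cancellation, which need not survive the addition of points. For this case we prove a separate maximal inequality. It removes the summability condition from the theorem of Roussas and Yatracos (1996). By comparison, the bounds of Viennet (1997), Peligrad, Utev and Wu (2007) and Deb and Mukherjee (2024) yield the independent rates only under conditions on the decay of the coefficients.

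Section 2 contains the definitions, the assumptions and four lemmas. The main results are stated and proved in Section 3, and the lemmas are proved in the Appendix.

## 2. Definitions, assumptions, and preliminary results

Let $\{X_t\}$ be strictly stationary, with values in a standard Borel space $E$ and with marginal law $P$. We may take the sequence to be two-sided. All sets and functions are measurable, and $[x]$ is the integral part of $x$.

**Definition 2.1.** For $L\ge1$, let
$$\beta_t(L)=\sup_B\big|\Pr\{(X_u)_{u\ge t+L}\in B\mid X_u,\ u\le t\}-\Pr\{(X_u)_{u\ge t+L}\in B\}\big|,$$
computed from a regular conditional distribution. Put
$$\beta(L)=\mathcal E\beta_0(L),\qquad \varphi(L)=\operatorname{ess\,sup}\beta_0(L).$$
The sequence is *β-mixing* if $\beta(L)\to0$, and *φ-mixing* if $\varphi(L)\to0$.

These are the usual coefficients. A φ-mixing sequence is β-mixing, and a β-mixing sequence is α-mixing and ergodic; see Bradley (2005).

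**Definition 2.2.** (i) A probability measure $\mu$ on $E$ is *extractable with density* $c>0$ if, on an enlarged probability space, there are random times $1\le\tau_1<\tau_2<\cdots$ such that $X_{\tau_1},X_{\tau_2},\dots$ are i.i.d. with law $\mu$ and, with $\tau_0=0$,
$$\delta_n:=\Pr(\tau_{[cn]}>n)\to0. \tag{2.1}$$

(ii) A symmetric function $R$ of finite samples is *decreasing* if adding a point to a sample never increases its value.

**Assumptions.**

(A1) The sequence $\{X_t\}$ is β-mixing.

(A2) There is $\kappa>0$ such that, whenever $\mu(A)>0$,
$$\Pr\big(X_t\in A\text{ for some }1\le t\le\lceil1/\mu(A)\rceil\big)\ge\kappa .$$

*Remark* 2.1. Assumption (A2) involves one set at a time and no conditioning. For $\mu=P$, the expected number of visits in the indicated period lies between 1 and 2. The assumption then says that these visits do not come mostly in large clusters.

**Lemma 2.1.** (i) *If $\varphi(1)\le1/4$, then* (A2) *holds for $\mu=P$ with $\kappa=3/8$.*

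(ii) *Assumption* (A2) *holds for $\mu=P$ if, for some constant $V$ and all $n$ and $A$,*
$$\operatorname{Var}\sum_{t=1}^nI_A(X_t)\le VnP(A). \tag{2.2}$$

(iii) *Under* (A1), *there are sets $E'$ with $P(E')$ arbitrarily close to one such that* (A2) *holds for $\mu=P(\cdot\mid E')$.*

The next lemma passes from a fixed set to a shrinking sequence of sets.

**Lemma 2.2.** *Assume* (A2), *put $\kappa_1=\kappa^2/33$, and let $A_0\supseteq A_1\supseteq\cdots$.*

(i) $\Pr(X_u\in A_u\text{ for some }u\ge1)\ge\kappa_1\min\{1,\sum_{u\ge1}\mu(A_u)\}$.

(ii) *If $r,m$ are positive integers and $\sum_{u\ge0}\mu(A_u)>r(m+2)$, then*
$$\Pr(X_u\notin A_u\text{ for all }u\ge m)\le(1-\kappa_1)^r+(r-1)\beta(m).$$

The filling scheme is needed in the following form.

**Lemma 2.3.** *Let $Z_1,Z_2,\dots$ be $E$-valued, with an arbitrary joint law. Let $V_1,V_2,\dots$ be independent and uniform on $(0,1)$, and independent of $\{Z_u\}$. Let $0<\varepsilon<1$. There are functions $a_u:E\to[0,1]$ and sets $E=A_0\supseteq A_1\supseteq\cdots$, depending measurably on the law of $\{Z_u\}$, such that*
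$$T=\inf\{u\ge1:V_u\le a_u(Z_u)\}$$
*has the following properties.*

(i) $\Pr(T<\infty)\le\varepsilon$, *and $Z_u\in A_u$ implies $T\le u$, for $u\ge1$.*

(ii) *If $\mu(A_u)\to0$, then $\Pr(T<\infty,Z_T\in\cdot)=\varepsilon\mu$, and $\Pr(u<T<\infty)\le\varepsilon\mu(A_u)$ for $u\ge0$.*

The last lemma is used only for Theorem 3.2. The point is that its second term does not involve $N$.

**Lemma 2.4.** *Let $\{X_t\}$ be φ-mixing, with $\varphi(m)\le1/8$, and let $|f_1|,\dots,|f_N|\le1$. For every $\gamma>0$,*
$$\mathcal E\max_{i\le N}\Big|\sum_{t=1}^n\{f_i(X_t)-Pf_i\}\Big|\le C_0m(n\log2N)^{1/2}+C_\gamma n^{1/2+\gamma},$$
*where $C_0$ is absolute and $C_\gamma$ depends only on $\gamma$ and $\varphi(\cdot)$.*

## 3. Formulation and proof of main results

Throughout, $W_1,W_2,\dots$ are i.i.d. with law $\mu$.

**Theorem 3.1.** *Under* (A1), *the following statements are equivalent.*

(i) *Assumption* (A2) *holds.*

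(ii) *The law $\mu$ is extractable with some density $c>0$.*

(iii) *There are $c>0$ and $\delta_n\to0$ such that, for all $n$, all decreasing $R$ and all $a$,*
$$\Pr\{R(X_1,\dots,X_n)>a\}\le\Pr\{R(W_1,\dots,W_{[cn]})>a\}+\delta_n. \tag{3.1}$$

**Corollary 3.1.** (i) *There are absolute constants $\varphi_0,c_0>0$ with the following property. If $\{X_t\}$ is φ-mixing and $\varphi(m)\le\varphi_0$, then $P$ is extractable with density $c_0/m$. The convergence in* (2.1) *is uniform over all state spaces and all sequences whose φ-coefficients are bounded by a given null sequence.*

(ii) *Under* (A1) *and* (2.2), *$P$ is extractable.*

(iii) *Under* (A1) *alone, $P(\cdot\mid E')$ is extractable for sets $E'$ of probability arbitrarily close to one.*

The order $1/m$ in (i) cannot be improved. Consider the chain which draws afresh from a nonatomic $P$ with probability $a$, and otherwise stays where it is. It has $\varphi(m)=(1-a)^m$ and takes about $an$ distinct values. Condition (2.2) holds when the maximal correlations are summable. Hence (ii) covers Gaussian ARMA processes and reversible geometrically ergodic chains.

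We now regard $\{X_t\}$ as a design. Let the family $f$, the class $\Theta$ and the loss function be arbitrary; they may also change with $n$. Let $R(x_1,\dots,x_n)$ be the minimax risk when independent responses are observed at the fixed points $x_1,\dots,x_n$. It is assumed measurable.

**Corollary 3.2.** *Let the design satisfy* (A1), *and let $\mu=P$. Given the whole design, let the $Y_t$ be independent with densities $f(\cdot\mid X_t,\theta(X_t))$. If* (A2) *holds, and in particular if the design is φ-mixing, there are $c>0$ and $\delta_n\to0$, depending only on the design, such that:*

(i) *the conditional minimax risk $R$ satisfies* (3.1);

(ii) *a randomization of $(X_t,Y_t)_{t\le n}$, not depending on $\theta$, has law within $\delta_n$ in total variation of that of $[cn]$ i.i.d. copies of $(X_1,Y_1)$, for every $\theta$.*

*If* (A2) *fails, no choice of $c>0$ and $\delta_n\to0$ makes* (i) *true for all regression-type problems.*

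The randomization in (ii) uses the law of the design. An estimate which is minimax given the design, as in (i), needs no knowledge of the dependence.

Finally, let the pairs $(X_t,Y_t)$ be jointly dependent, and assume only that $Y_t$ given $X_t=x$ has density $f(\cdot\mid x,\theta(x))$. Let $\theta_1,\dots,\theta_N$ be $a_n$-dense in $\Theta$ for the sup-norm, and put
$$B_{kl}=\{(x,y):f(y\mid x,\theta_k(x))>f(y\mid x,\theta_l(x))\}.$$
Let $\pi_{klj}(x)$ be the probability of the $x$-section of $B_{kl}$ under $f(\cdot\mid x,\theta_j(x))$. The minimum distance estimate $\hat\theta_n$ of Yatracos (1989) is a $\theta_j$ which minimizes
$$D_j=\max_{k,l}\Big|\frac1n\sum_{t=1}^n\{I_{B_{kl}}(X_t,Y_t)-\pi_{klj}(X_t)\}\Big|. \tag{3.2}$$

**Theorem 3.2.** *Let $\{(X_t,Y_t)\}$ be stationary and φ-mixing. Suppose that, for some positive constants $C_1,C_2$ and all $x,s,s'$,*
$$C_1|s-s'|\le\|f(\cdot\mid x,s)-f(\cdot\mid x,s')\|_1\le C_2|s-s'|.$$
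*Then, for every $\gamma>0$ and $\theta\in\Theta$,*
$$\mathcal E\int|\hat\theta_n-\theta|\,dP\le C\Big\{a_n+\Big(\frac{\log2N}{n}\Big)^{1/2}+n^{-1/2+\gamma}\Big\},$$
*where $C$ depends only on $C_1,C_2,\gamma$ and $\varphi(\cdot)$.*

For $q$-smooth functions on $[0,1]^d$ one has $\log N=O(a_n^{-d/q})$. With $\gamma$ small, Theorem 3.2 gives the rate $n^{-q/(2q+d)}$ of the independent case for every φ-mixing sequence.

**Proof of Theorem 3.1.** Statement (ii) implies (iii), since on $\{\tau_{[cn]}\le n\}$ we have
$$R(X_1,\dots,X_n)\le R(X_{\tau_1},\dots,X_{\tau_{[cn]}}).$$

Suppose (iii) holds. Choose an integer $D\ge1/c$ such that $\delta_n\le1/10$ for $n\ge D$. Let $w=\lceil1/\mu(A)\rceil$, and let $R$ be the indicator that no sample point lies in $A$. By (3.1), the first $Dw$ observations miss $A$ with probability at most $e^{-1}+1/10<1/2$. Splitting them into $D$ blocks gives (A2) with $\kappa=1/(2D)$.

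It remains to show that (i) implies (ii). Choose $r$, and then $m$, so that
$$(1-\kappa_1)^r\le\frac1{16},\qquad r\beta(m)\le\frac1{16}, \tag{3.3}$$
and set
$$M=r(m+2),\qquad\varepsilon=\frac{\kappa_1}{4M}.$$

*Step 1. The construction.* Let $U_{s,t}$, $0\le s<t$, be independent uniform variables on $(0,1)$, independent of $\{X_t\}$. Let $\mathcal F_t$ be generated by the $X_u$ and the $U_{s,u}$ with $u\le t$.

We define successively variables $T_0,T_1,\dots$ with values in $\{1,2,\dots,\infty\}$. They determine a *path* in the integers, which starts at 0. From $s$ it moves to $s+T_s$ if $T_s<\infty$, and such a move is called a *success*. Otherwise it moves to $s+1$. The times $\tau_1<\tau_2<\cdots$ are the end points of the successes.

Let $H_s$ be the event that the path visits $s$. It is determined by $T_0,\dots,T_{s-1}$. It need not belong to $\mathcal F_s$, because an event $\{T_{s'}=\infty\}$ concerns the whole future.

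Suppose $T_0,\dots,T_{s-1}$ have been defined as functions of $\{X_t\}$ and of the $U_{s',t}$ with $s'<s$. Put
$$p_s=\Pr(H_s\mid\mathcal F_s).$$
On $\{p_s>0\}$, apply Lemma 2.3 to $Z_u=X_{s+u}$ and $V_u=U_{s,s+u}$ under the conditional law
$$\Pr(\,\cdot\cap H_s\mid\mathcal F_s)/p_s .$$
This is permitted, since these $V_u$ are independent of $\mathcal F_s$, $H_s$ and $\{X_t\}$ taken together. We obtain $\mathcal F_s$-measurable random sets $A_{s,u}$, decreasing in $u$, and a time $\tilde T_s$. Define
$$G_s=\Big\{p_s>0,\ \sum_{u\ge0}\mu(A_{s,u})\le M\Big\}\in\mathcal F_s,$$
and let $T_s=\tilde T_s$ on $G_s$ and $T_s=\infty$ elsewhere.

Then $\{T_s\le u\}\in\mathcal F_{s+u}$. By Lemma 2.3(ii),
$$\Pr(H_s,\ T_s<\infty,\ X_{s+T_s}\in A\mid\mathcal F_s)=\varepsilon p_sI_{G_s}\,\mu(A), \tag{3.4}$$
$$\Pr(H_s,\ u<T_s<\infty\mid\mathcal F_s)\le\varepsilon p_sI_{G_s}\,\mu(A_{s,u}),\qquad u\ge0. \tag{3.5}$$
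On $\{p_s>0\}$, Lemma 2.3(i) gives
$$(1-\varepsilon)p_s\le\Pr(H_s,\ \tilde T_s=\infty\mid\mathcal F_s)\le\Pr(X_{s+u}\notin A_{s,u}\text{ for all }u\ge m\mid\mathcal F_s).$$
Given $\mathcal F_s$, the sets $A_{s,u}$ are fixed. Lemma 2.2(ii) and Definition 2.1 therefore yield
$$p_sI_{G_s^c}\le2\{(1-\kappa_1)^r+(r-1)\beta(m)+\beta_s(m)\}.$$
By the ergodic theorem for $\{\beta_s(m)\}$ and by (3.3),
$$\sum_{s<n}p_sI_{G_s^c}\le\frac n4+o_P(n). \tag{3.6}$$

*Step 2. The path as it appears at time $t$.* The *provisional path at time $t$* starts at 0. From $s$ it moves to $s+T_s$ if $s+T_s\le t$, and to $s+1$ otherwise. It is $\mathcal F_t$-measurable. For $s\le t$, let $H_{s,t}$ be the event that it visits $s$, and put
$$O_{s,t}=\bigcup_{s'\le s}\big(H_{s'}\cap\{t<s'+T_{s'}<\infty\}\big).$$

The true and the provisional paths can first part only at a common point $s'$ with $t<s'+T_{s'}<\infty$. On $H_s$ there is no such point $s'<s$, since the true path would then jump over $s$. Thus on $H_s$ the two paths agree up to $s$, and have the same successes up to $s$. Moreover,
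$$H_s\subseteq H_{s,t},\qquad H_{s,t}\setminus H_s\subseteq O_{s,t},\qquad H_{s,t}\cap\{t<s+T_s<\infty\}\subseteq O_{s,t}. \tag{3.7}$$
The third inclusion follows from the second outside $H_s$, and by taking $s'=s$ on $H_s$.

*Step 3. Long moves take up a negligible share of the time.* Let $J_s=T_s$ on $H_s\cap\{T_s<\infty\}$, and $J_s=0$ elsewhere. By (3.5),
$$\mathcal E(J_s\mid\mathcal F_s)\le\varepsilon M\le\frac14. \tag{3.8}$$
For integers $L\ge1$, put
$$y(L)=\sup_n\frac1n\sum_{s<n}\mathcal E(J_s-L)_+\le\frac14 .$$
A success from $s'$ accounts for $O_{s,s+L}$ for exactly $(J_{s'}-L)_+$ values of $s\ge s'$. Hence
$$\sum_{s<n}\Pr(O_{s,s+L})\le n\,y(L). \tag{3.9}$$

Fix $s$, and let $t=s+L$. Put $b=\sum_{u\ge2L}\mu(A_{s,u})$ on $G_s$ and $b=0$ elsewhere, so that $b\le M$ and $b$ is $\mathcal F_s$-measurable. Consider the events
$$F=G_s\cap H_{s,t}\cap\{T_s>L\}\in\mathcal F_t,\qquad K=\{X_{s+u}\in A_{s,u}\text{ for some }u\ge2L\}.$$
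On $F\cap K$ we have $L<T_s<\infty$, by Lemma 2.3(i). So $F\cap K\subseteq O_{s,t}$, by (3.7). On $G_s$, Lemma 2.2(i) and stationarity give
$$\Pr(K\mid\mathcal F_t)\ge\kappa_1\min(1,b)-\beta_t(L)\ge\frac{\kappa_1b}{M}-\beta_t(L).$$
Integration over $F$ yields
$$\frac{\kappa_1}{M}\,\mathcal E(bI_F)\le\Pr(O_{s,t})+\beta(L).$$

By (3.7), $F$ contains $G_s\cap H_s\cap\{T_s=\infty\}$. Therefore $\mathcal E(bI_F)\ge(1-\varepsilon)\mathcal E(bp_s)$, by (3.4). Summing (3.5) over $u\ge2L$, we obtain
$$\mathcal E(J_s-2L)_+\le\varepsilon\,\mathcal E(bp_s)\le\frac{\varepsilon M}{(1-\varepsilon)\kappa_1}\{\Pr(O_{s,s+L})+\beta(L)\}.$$
The factor in front of the braces is at most $1/2$. With (3.9), this gives
$$y(2L)\le\tfrac12\{y(L)+\beta(L)\}.$$
The function $y$ is bounded and nonincreasing, and $\beta(L)\to0$. Consequently
$$y(L)\to0\quad\text{as }L\to\infty. \tag{3.10}$$

*Step 4. The number of successes.* We claim that, both for $\xi_s=I_{H_s}+J_s$ and for $\xi_s=I(J_s>0)$,
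$$\sum_{s<n}\{\xi_s-\mathcal E(\xi_s\mid\mathcal F_s)\}=o_P(n). \tag{3.11}$$
In both cases $\xi_s=I_{H_s}\psi(T_s)$, where $\psi\ge0$, $\psi(\infty)\le1$ and $|\psi(u)-\psi(\infty)|\le u$.

Fix $L'\ge2L$. Let $T_s'=T_s$ if $T_s\le2L$ and $T_s'=\infty$ otherwise, and put
$$\xi_s'=I_{H_{s,s+L'}}\psi(T_s').$$
This variable is $\mathcal F_{s+L'}$-measurable and lies in $[0,2L+1]$. By (3.7),
$$|\xi_s-\xi_s'|\le2(J_s-L)_++(2L+1)I_{O_{s,s+L'}} .$$
The variables $\xi_s'-\mathcal E(\xi_s'\mid\mathcal F_s)$ are orthogonal when their indices differ by at least $L'$. In view of (3.9), the $L_1$-norm of the left-hand side of (3.11), divided by $n$, is at most
$$4y(L)+2(2L+1)y(L')+(2L+1)(2L'/n)^{1/2}.$$
Let $n$, then $L'$, then $L$ tend to infinity. By (3.10), this proves (3.11).

The moves made from points $s<n$ have total length at least $n$. Hence, by (3.11) and (3.8),
$$n\le\sum_{s<n}(I_{H_s}+J_s)\le\sum_{s<n}p_s+\frac n4+o_P(n).$$
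Together with (3.6), this gives $\sum_{s<n}p_sI_{G_s}\ge n/2-o_P(n)$. By (3.11) and (3.4), the number of successes made from points $s<n$ is therefore
$$\sum_{s<n}I(J_s>0)=\varepsilon\sum_{s<n}p_sI_{G_s}+o_P(n)\ge\frac{\varepsilon n}2-o_P(n).$$
At most one of these successes ends after time $n$. Thus (2.1) holds with $c=\varepsilon/3$. In particular, every $\tau_k$ is finite almost surely.

*Step 5. Independence.* Fix $k\ge1$ and $B\subseteq E^{k-1}$. Let $F_s\in\mathcal F_s$ be the event that the provisional path at time $s$ has exactly $k-1$ successes, and that the observations at their end points form a vector in $B$. Decompose according to the point $s$ from which the $k$-th success is made. By Step 2 and (3.4),
$$\begin{aligned}\Pr\{(X_{\tau_1},\dots,X_{\tau_{k-1}})\in B,\ X_{\tau_k}\in A\}&=\sum_s\Pr(F_s,\ H_s,\ T_s<\infty,\ X_{s+T_s}\in A)\\&=\mu(A)\sum_s\mathcal E(\varepsilon p_sI_{G_s}I_{F_s}).\end{aligned}$$
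The choice $A=E$ identifies the last sum as $\Pr\{(X_{\tau_1},\dots,X_{\tau_{k-1}})\in B\}$. Hence $X_{\tau_k}$ has law $\mu$ and is independent of its predecessors. □

**Proof of Corollary 3.1.** Let $r$ be chosen as in (3.3) for $\kappa=3/8$, and put $\varphi_0=1/(16r)$. If $\varphi(m)\le\varphi_0$, the sequence $\{X_{mt}\}$ has first φ-coefficient at most $\varphi_0$. It satisfies (A2) with $\kappa=3/8$, by Lemma 2.1(i), and it satisfies (3.3) with lag one. The preceding proof extracts $P$ from it with an absolute density. This gives a density $c_0/m$ in the original sequence.

Since $\beta_s(\cdot)\le\varphi(\cdot)$, relation (3.6) now holds without a remainder. All the other remainders were bounded in terms of the mixing coefficients alone, which proves the uniformity. Parts (ii) and (iii) follow from the corresponding parts of Lemma 2.1. □

**Proof of Corollary 3.2.** A φ-mixing design satisfies (A2), by Corollary 3.1(i) and Theorem 3.1. An estimate may ignore an observation, so $R$ is decreasing, and (i) follows.

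For (ii), take the $U_{s,t}$ independent of the responses as well. The $\tau_k$ are distinct, and they are functions of the design and of the $U_{s,t}$. Hence the pairs $(X_{\tau_k},Y_{\tau_k})$ are i.i.d. copies of $(X_1,Y_1)$. The conditional law of $(\tau_1,\dots,\tau_{[cn]})$, given the first $n$ pairs, depends only on $X_1,\dots,X_n$ and not on $\theta$. Draw the times from this law. Report the corresponding pairs if $\tau_{[cn]}\le n$, and anything otherwise.

For the last assertion, take $\Theta=\{0,I_A\}$, $Y_t=\theta(X_t)$ and the zero-one loss. Then $R>0$ exactly when the design misses $A$. These are the only events which were used to deduce (A2) from (3.1). □

**Proof of Theorem 3.2.** Let $\bar D_j$ be defined by (3.2) with each average replaced by its expectation, and put $\Delta=\max_j|D_j-\bar D_j|$. Lemma 2.4, applied to the pairs and to $N^3$ functions, gives
$$\mathcal E\Delta\le C\{(n^{-1}\log2N)^{1/2}+n^{-1/2+\gamma}\}.$$
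Let $\theta_j$ be within $a_n$ of $\theta$, and let $\hat\theta_n=\theta_k$. Then $\bar D_j\le C_2a_n/2$ and $\bar D_k\le\bar D_j+2\Delta$. By Scheffé's identity,
$$\frac{C_1}2\int|\theta_k-\theta_j|\,dP\le\int(\pi_{kjk}-\pi_{kjj})\,dP\le\bar D_k+\bar D_j\le C_2a_n+2\Delta .$$
The triangle inequality completes the proof. □

*Remark* 3.1. Here are three uses of (3.1) for an arbitrary φ-mixing sequence.

(a) Let the design have a density bounded below on $[0,1]^d$, and let $0<\lambda<1/d$. For i.i.d. points, with probability tending to one, every ball of radius $n^{-\lambda}$ centered in the cube contains at least a constant times $n^{1-\lambda d}$ points. The same now holds for the dependent design. This is the design condition of Roussas and Yatracos (1996), which they verified for one value of $\lambda$ when $\varphi(n)=O(n^{-1-\delta})$.

(b) Lower bounds on $\sum_tg^2(X_t)$, uniformly over any class of functions $g$, survive the addition of points. So does exact recovery from noiseless measurements by minimization of a norm. All such results for i.i.d. samples carry over at the cost of a constant factor in the sample size and of $\delta_n$ in the error probability. By the uniformity in Corollary 3.1(i), the dimension may grow with $n$.

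(c) Let the pairs $(X_t,Y_t)$ be jointly φ-mixing, with the design as in (a). Let $Y_t$, given $X_t=x$, be uniform on $(0,\theta(x))$, where $\theta$ is bounded and Hölder of order $q\le1$ with constant $L$. The estimate
$$\tilde\theta_n(x)=\max_{t\le n}(Y_t-L|x-X_t|^q)_+$$
never exceeds $\theta$, so its $L_1$-error is a decreasing function of the sample. Under independence, $\Pr\{\theta(x)-\tilde\theta_n(x)>h\}\le\exp(-c'nh^{1+d/q})$ for some $c'>0$. Hence the error is $O_P(n^{-q/(q+d)})$ under φ-mixing too. This is faster than the rate in Theorem 3.2.

*Remark* 3.2. Three examples show the limits of Theorem 3.1.

(a) *Assumption* (A2) *can fail for $\mu=P$ under geometric β-mixing.* Draw i.i.d. uniform values $v\in(0,1)$, repeat each one $\lceil\log_2(1/v)\rceil$ times, and take the stationary version. Let $A_j$ be the set of values which are repeated $j$ times. It is visited within $w=\lceil1/P(A_j)\rceil$ steps with probability at most $(w+2j)P(A_j)/j$, which tends to zero.

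(b) *β-mixing cannot be replaced by α-mixing, even at a geometric rate.* Let the coordinates of $X_t\in\mathbb R^\infty$ be independent standard Gaussian autoregressions with coefficient $1/2$. The maximal correlation at lag $n$ is $2^{-n}$ (see Bradley (2005)). So the sequence is geometrically α-mixing and satisfies (2.2). The limiting empirical correlation between the coordinates of $X_s$ and those of $X_t$ is $2^{-|s-t|}$ almost surely. For two independent draws from $P$ it is zero. Thus not even two independent terms can be extracted.

(c) *The look into the future is needed.* Consider the winning streak chain (cf. Lovász and Winkler (1998)), which moves from $j\ge0$ to $j+1$ or to 0 with equal probabilities. It has $\varphi(n)\le2^{-n}$ and $P\{j\}=2^{-j-1}$. Suppose that, from a fixed state, some stopping time of finite mean had stopped law $P$. Let $e_j$ be the expected number of departures from $j$ before stopping. For all large $j$ we would have $e_{j-1}/2=e_j+2^{-j-1}$. Then $2^je_j$ would decrease by $1/2$ at each step, which is impossible.

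## Appendix

**Proof of Lemma 2.1.** Let $w=\lceil1/P(A)\rceil$, and let $h(A)$ be the probability of a visit to $A$ at one of the times $1,\dots,w$.

(i) Decomposition according to the last visit gives
$$h(A)\ge wP(A)\{1-h(A)-\varphi(1)\}_+ .$$
Since $wP(A)\ge1$, it follows that $h(A)\ge3/8$.

(ii) The second moment inequality, applied to the number of visits, gives $h(A)\ge1/(1+V)$.

(iii) Fix $0<\eta\le1/6$. Choose $m\ge2$ with $\beta(m)\le\eta$, and put $\kappa=\eta^2/m$. Call $A$ *bad* if $P(A)>0$ and $h(A)<\kappa$. Let $\{A_i\}$ be a maximal disjoint family of bad sets; it is countable. The complement $E'$ of its union has no bad subset.

Let $A$ be bad, and put $\ell=\lceil\eta/P(A)\rceil\le w$. Call $t$ *late* if $X_t\in A$ and fewer than $m$ of $X_{t+1},\dots,X_{t+\ell}$ lie in $A$. At most $m$ of the times $1,\dots,\ell$ are late, and none is late unless $A$ is visited. Hence
$$\Pr(0\text{ is late})\le m\kappa/\ell\le\eta P(A).$$
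If $X_0\in A$ and 0 is not late, then $X_u\in A$ for some $m\le u\le\ell$. This last event has unconditional probability at most $(\ell-1)P(A)\le\eta$.

Apply these bounds to the set $A_i$ which contains $X_0$. Conditioning on $X_0$ costs at most $\beta(m)$ on average, so
$$P\Big(\bigcup_iA_i\Big)\le\eta+\eta+\beta(m)\le3\eta .$$
For $\mu=P(\cdot\mid E')$ and $\mu(A)>0$, we have $h(A\cap E')\ge\kappa$ and $\lceil1/P(A\cap E')\rceil\le2\lceil1/\mu(A)\rceil$. Hence (A2) holds with constant $\kappa/2$. □

**Proof of Lemma 2.2.** (i) We may suppose $b=\sum_{u\ge1}\mu(A_u)>0$. Let $I_0=\{1\}$, and let $I_j$ be the set of integers in $(2^{j-1},2^j]$ for $j\ge1$. Consider only those $j$ for which $\mu(A_{2^j})>0$, and put
$$w_j=\lceil1/\mu(A_{2^j})\rceil,\qquad b_j=|I_j|/w_j .$$
Then $b\le\sum_j2^j\mu(A_{2^j})\le4\sum_jb_j$.

For each $j$, divide the integers into consecutive cells of length $w_j$, using an independent uniform random shift. Let $\Gamma_j$ consist of the first visit to $A_{2^j}$ in each cell in which there is one. The random sets $\Gamma_j$ are jointly stationary, and by (A2),
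$$\kappa/w_j\le\Pr(0\in\Gamma_j)\le1/w_j .$$

Put $S=\sum_{j\le J}|\Gamma_j\cap I_j|$ and $b'=\sum_{j\le J}b_j$, so that $\mathcal ES\ge\kappa b'$. An interval of $|I_j|$ integers contains at most $|I_j|/w_i+2$ points of $\Gamma_i$. Hence, for $i\le j$,
$$\mathcal E\,|\Gamma_i\cap I_i|\,|\Gamma_j\cap I_j|=\sum_{u\in I_i}\sum_{v\in I_j}\Pr(u-v\in\Gamma_i,\ 0\in\Gamma_j)\le b_ib_j+\frac{2|I_i|}{w_j}.$$
Since $\sum_{i\le j}|I_i|\le2|I_j|$, we get $\mathcal ES^2\le b'^2+8b'$. Therefore
$$\Pr(S>0)\ge\frac{\kappa^2b'}{b'+8}.$$
If $S>0$, then $X_u\in A_u$ for some $u\ge1$. Letting $J\to\infty$ gives the lower bound $\kappa^2b/(b+32)\ge\kappa_1\min(1,b)$.

(ii) Give the index $u$ the weight $\mu(A_u)\le1$. Starting at $m$, form $r$ successive intervals, each of weight between 1 and 2, and skip $m-1$ indices after each one. The total weight suffices for this. By (i) and stationarity, the event that $X_u\notin A_u$ throughout a given interval has probability at most $1-\kappa_1$. If $v_i$ is the probability of this event on all of the first $i$ intervals, then $v_1\le1-\kappa_1$ and
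$$v_i\le(1-\kappa_1)v_{i-1}+\beta(m).$$
The assertion follows by induction. □

**Proof of Lemma 2.3.** We define the $a_u$ together with functions $g_u$, which describe the part of $\varepsilon\mu$ not yet filled. Let $g_0\equiv\varepsilon$. Given $a_1,\dots,a_{u-1}$, put
$$\nu_u=\Pr(T\ge u,\ Z_u\in\cdot),\qquad h_u=\frac{d\mu}{d(\mu+\nu_u)}\in[0,1],$$
and define
$$a_u=\min\Big\{1,\frac{g_{u-1}h_u}{1-h_u}\Big\},\qquad g_u=\Big(g_{u-1}-\frac{1-h_u}{h_u}\Big)_+,\qquad A_u=\{g_u>0\}.$$
Here $a_u=1$ where $h_u=1$, and $g_u=0$ where $h_u=0$. The sets $A_u$ decrease, and $a_u=1$ on $A_u$.

The measures $a_u\nu_u$ and $(g_{u-1}-g_u)\mu$ both have density $\min(1-h_u,\,g_{u-1}h_u)$ with respect to $\mu+\nu_u$. Summing over $u$ gives
$$\Pr(T\le u,\ Z_T\in dx)=\{\varepsilon-g_u(x)\}\mu(dx),\qquad0\le g_u\le\varepsilon I_{A_u}.$$
Both assertions follow. On a standard Borel space, the Radon–Nikodym derivative of one finite kernel with respect to another has a jointly measurable version (Dellacherie and Meyer (1982), V.58). This gives the measurable dependence on the law. □

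**Proof of Lemma 2.4.** Here $\mathcal F_t=\sigma(X_u,u\le t)$, $S_j=\sum_{t=1}^j\{f(X_t)-Pf\}$, and $\|f\|_2$ is the norm in $L_2(P)$.

*Variances.* The maximal correlation at lag $k$ is at most $2\varphi(k)^{1/2}$ (see Bradley (2005)). Comparing $S_{2\ell}$ with the sum of two blocks separated by $k$ terms, we get
$$(\mathcal ES_{2\ell}^2)^{1/2}\le\{2+4\varphi(k)^{1/2}\}^{1/2}(\mathcal ES_\ell^2)^{1/2}+2k\|f\|_2 .$$
Choose $k$ so that the first factor is at most $2^{1/2+\gamma}$. Iteration and binary expansion give
$$\max_{j\le\ell}(\mathcal ES_j^2)^{1/2}\le C\ell^{1/2+\gamma}\|f\|_2 ,$$
with $C$ depending only on $\gamma$ and $\varphi(\cdot)$.

*Conditional means.* We use an argument of Ottaviani's type, as in Peligrad (1985). Put
$$a=2m\|f\|_\infty+3C\ell^{1/2+\gamma}\|f\|_2 .$$
Discarding $m-1$ terms and using Chebyshev's inequality, we have, for $0\le t\le\ell$,
$$\Pr(|S_\ell-S_t|>a\mid\mathcal F_t)\le\frac19+\frac18<\frac14 .$$
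Decomposition according to the first exit then gives
$$\Pr\Big(\max_{t\le j\le\ell}|S_j-S_t|>2a\ \Big|\ \mathcal F_t\Big)\le\frac13 .$$
So the number of successive displacements exceeding $2a$ has conditional mean at most $1/2$. Each of them is at most $3a$. Hence $\mathcal E(|S_\ell|\mid\mathcal F_0)\le4a$.

For an interval $I=(s,s+\ell]$, define the random signed measure
$$\nu_I=\sum_{t\in I}\{\Pr(X_t\in\cdot\mid\mathcal F_s)-P\}.$$
We have shown that
$$|\nu_I(f)|\le A\|f\|_\infty+B\|f\|_2,\qquad A=8m,\quad B=12C\ell^{1/2+\gamma}. \tag{A.1}$$
By approximation from a countable class, (A.1) holds almost surely for all bounded $f$ at once.

*A splitting of $\nu_I$.* Let $g$ be the density of the absolutely continuous part of $\nu_I$ with respect to $P$, set equal to zero on a null set carrying the singular part. Write
$$\nu_I=\nu_I'+h_IP,\qquad h_I=g\,I(|g|\le B^2/A).$$
Let $\|\nu_I'\|$ denote the total mass of $|\nu_I'|$. The measure $\nu_I'$ is carried by a set on which $h_I=0$ and whose $P$-measure is at most $A\|\nu_I'\|/B^2$. In (A.1), take for $f$ first the sign of $\nu_I'$ on this set, and then $h_I$. This gives
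$$\|\nu_I'\|\le A+(A\|\nu_I'\|)^{1/2},\qquad\|h_I\|_2^2\le B^2+B\|h_I\|_2 ,$$
and therefore
$$\|\nu_I'\|\le3A,\qquad\|h_I\|_2\le2B. \tag{A.2}$$

*Summation.* Let $n$ be a power of 2. We use the dyadic martingale decomposition of Peligrad, Utev and Wu (2007). If $I=(s,s+2\ell]$ has halves $I'$ and $I''$, then
$$d_I:=\nu_{I'}+\nu_{I''}-\nu_I=\nu_{I''}-\mathcal E(\nu_{I''}\mid\mathcal F_s).$$
Summing over the dyadic subintervals $I$ of $(0,n]$ of length at least 2, we get
$$S_n=\sum_{t=1}^n\{f(X_t)-\mathcal E(f(X_t)\mid\mathcal F_{t-1})\}+\sum_Id_I(f)+\nu_{(0,n]}(f).$$
By Azuma's inequality, the first term has expected maximum at most $2(2n\log2N)^{1/2}$ over $f_1,\dots,f_N$. The last term is bounded by (A.1).

For each $\ell$, the $n/2\ell$ measures $d_I$ with $|I|=2\ell$ are martingale differences. Split each into the centered versions of $\nu'_{I''}$ and of $h_{I''}P$. By (A.2) and Azuma's inequality, the first parts contribute at most
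$$6A\{(n/\ell)\log2N\}^{1/2}$$
to the expected maximum. The densities of the second parts are martingale differences in the Hilbert space $L_2(P)$. Their sum has expected norm at most
$$2B(n/2\ell)^{1/2}\le24Cn^{1/2}\ell^\gamma,$$
and this bounds their contribution for all $|f|\le1$ at once.

Summation over $\ell=1,2,4,\dots,n/2$ proves the lemma when $n$ is a power of 2. The binary expansion of $n$ gives the general case. □

## References

Aldous, D. J. (1982). Some inequalities for reversible Markov chains, *J. London Math. Soc.*, **25**, 564–576.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*, Mathematical Centre Tracts 112, Amsterdam.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surv.*, **2**, 107–144.

Chacon, R. V. and Ornstein, D. S. (1960). A general ergodic theorem, *Illinois J. Math.*, **4**, 153–160.

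de Bernardini, D. F., Gallesco, C. and Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences, *Stochastic Process. Appl.*, **128**, 3221–3252.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning — an empirical process approach, arXiv:2401.08978.

Dellacherie, C. and Meyer, P.-A. (1982). *Probabilities and Potential B*, North-Holland, Amsterdam.

Lovász, L. and Winkler, P. (1998). Reversal of Markov chains and the forget time, *Combin. Probab. Comput.*, **7**, 189–204.

Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations, *Ann. Statist.*, **26**, 2014–2048.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains, *Z. Wahrsch. Verw. Gebiete*, **43**, 309–318.

Peligrad, M. (1985). An invariance principle for φ-mixing sequences, *Ann. Probab.*, **13**, 1304–1313.

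Peligrad, M., Utev, S. and Wu, W. B. (2007). A maximal $L_p$-inequality for stationary sequences and its applications, *Proc. Amer. Math. Soc.*, **135**, 541–550.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements, *J. Eur. Math. Soc.*, **17**, 2545–2593.

Rost, H. (1971). The stopping distributions of a Markov process, *Invent. Math.*, **14**, 1–16.

Roussas, G. G. and Yatracos, Y. G. (1996). Minimum distance regression-type estimates with rates under weak dependence, *Ann. Inst. Statist. Math.*, **48**, 267–281.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation, *Probab. Theory Related Fields*, **107**, 467–492.

Yatracos, Y. G. (1989). A regression type problem, *Ann. Statist.*, **17**, 1597–1607.

Yatracos, Y. G. (1992). $L_1$-optimal estimates for a regression type function in $R^d$, *J. Multivariate Anal.*, **40**, 213–220.

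Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences, *Ann. Probab.*, **22**, 94–116.
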